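# Optimal Efficient Certificates for Run-Off Elections against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified defense against data poisoning reports, with each prediction, a number of training samples that an attacker must corrupt in order to change it. The Run-Off Election (ROE) of Rezaei et al. (2023) obtains such certificates from a two-round vote among models trained on disjoint (DPA) or overlapping (FA) parts of the data. We show that its certificate can fall short of the true black-box robustness radius by a factor of 2 for DPA and by a factor approaching 3 for FA. We replace it with a polynomial-time linear programming certificate that is never smaller and needs no retraining. The new certificate is exact for DPA. For FA it is within a factor $1+\ln 3\approx 2.10$ of the radius, up to a lower-order term, and **no efficient certificate achieves a better factor unless P = NP**. We also certify $N$-round elections, a problem left open by Rezaei et al. For every fixed elimination schedule, we determine the optimal factor in closed form and show that our certificate attains it.

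## 1. Introduction

Training data is often gathered from sources that cannot be trusted, and a few planted samples can change what a model predicts. Certified defenses address this by proving that a given prediction survives every attack below a stated size.

A leading approach trains an ensemble in which each sample reaches only a few models. Deep Partition Aggregation (DPA; Levine and Feizi, 2021) uses disjoint training sets, and Finite Aggregation (FA; Wang et al., 2022) uses overlapping ones. Rezaei et al. (2023) replaced the majority vote in both methods by a run-off between the two leading classes. Their main theorem certifies the result by combining bounds on contests among two or three classes.

That analysis loses in two places. It prices the requirements of an attack separately, although one set of poisoned samples must meet all of them. It also charges a model once for every poisoned bucket of data that reaches it, although the model has only one ballot. In this work, we address both losses with linear programming and prove that the remaining worst-case loss is unavoidable for efficient algorithms.

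**Technical challenges of optimal certificates.** To show that our linear program is nearly tight, we must turn a fractional attack into a real one. Random rounding misses some models, and the attacker must then cancel their ballots. In a multi-round election this is delicate, since votes given to a class in one round can hinder its elimination in a later round. We solve the cancellation problem by interval scheduling. We then build an election in which no cheaper cancellation exists, and use it for a matching hardness result.

**Contributions.**

1. We give a polynomial-time certificate for every fixed elimination schedule, including majority vote, ROE and instant run-off on a shortlist (Theorem 3.3).
2. We prove that its approximation factor is $1+\ln\kappa$, for an explicit integer $\kappa$ determined by the schedule, and that this is optimal unless P = NP (Theorem 3.4).
3. For ROE, we prove that it is at least the certificate of Rezaei et al. on every input. It can be twice as large for DPA and almost three times as large for FA (Theorem 4.1).

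### 1.1 Related work

The closest work is Rezaei et al. (2023). Their FA bound adds two of the attacker's constraints together, and our program can be viewed as using all such combinations along with the overlap structure. Hammoudeh and Lowd (2024) adapt ROE to feature partitions and also price the two rounds separately. For majority votes over overlapping training sets, Chen et al. (2022) give exact integer programs and note NP-hardness through maximum coverage. Mohgaonkar et al. (2026) strengthen partition certificates against label flipping using white-box information, whereas we use only the logits.

For disjoint training sets, the radius is the *margin of victory* of an election. Xia (2012) computes it in polynomial time for plurality with run-off, so the tractability of DPA+ROE is not new. Solving one program per elimination order is the approach of Magrino et al. (2011) and Blom et al. (2016) to instant run-off margins. Our main results concern overlapping ensembles, for which we know of no earlier tight approximation bound.

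Several tools are borrowed. Scaled random rounding followed by a repair step is standard for covering problems (Srinivasan, 2001). Our hardness proof starts from Feige (1998) and Feige, Lovász and Tetali (2004), and trades coverage against a more expensive fallback as in Guha and Khuller (1999). It also uses the independence of plurality tallies on different candidate sets, due to Saari (1989).

## 2. Preliminaries

**Notation.** The classes are $\mathcal C=[m]$, and a test sample is fixed throughout. The logits of model $i\in[n]$ give a ranking $\pi_i$ of $\mathcal C$, called its *ballot*. A *profile* is a nonnegative real combination of ballots, and $|X|$ is the total mass of a profile $X$. The clean profile is $X=\sum_i\pi_i$.

For $a\in S\subseteq\mathcal C$, let $v_{S,a}$ be the linear function giving the mass of ballots whose favorite class in $S$ is $a$. A *comparison* is a triple $j=(S,a,c)$ with distinct $a,c\in S$. Its margin and threshold are
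$$\ell_j=v_{S,a}-v_{S,c},\qquad \tau_j=\mathbf 1[a>c].$$
A profile $X'$ *satisfies* $j$ if $\ell_j(X')\ge\tau_j$. For an integral profile, this says that $a$ beats $c$ on $S$, with ties going to the smaller index.

**Threat model.** The attacker turns the training set $D$ into $D'$ by insertions and deletions, at cost $d_{\rm sym}(D,D')$, the size of the symmetric difference. A *prediction certificate* is a number such that every attack of smaller cost leaves the prediction unchanged.

## 3. Proposed method: certifying the whole election

### 3.1 Multi-round elections

A *schedule* is a sequence $s_1>\dots>s_N=1$, and we assume $m>s_1$. In round $h$, every model votes for its favorite remaining class, and the best $s_h$ classes survive. We write $p$ for the winner on the clean profile. Majority vote has schedule $(1)$, and ROE has schedule $(2,1)$.

The schedule is fixed, and constants in $O(\cdot)$ depend on it alone. Define
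$$\kappa=\max\Big(\{s_1+1\}\cup\big\{(h-1)(s_{h-1}-1)+s_h:\ 2\le h<N\big\}\Big).$$

### 3.2 Choice of ensemble

We use the ensembles of Wang et al. (2022). Samples are hashed into $n=kd$ buckets. Bucket $b$ is used to train a set $A_b\subseteq[n]$ of $d$ models, and each model uses exactly $d$ buckets. DPA is the case $d=1$.

The **radius** $R$ is the least size of a set $B$ of buckets such that rewriting the ballots in $\bigcup_{b\in B}A_b$ can change the winner. Each inserted or deleted sample touches one bucket, so $R$ is a prediction certificate. It is also the largest one based only on the logits and the sets $A_b$. Indeed, arbitrary base learners, each with its own seed, may respond to one new sample per bucket with any ballots.

### 3.3 Calculating the certificate

We first list the ways in which $p$ can lose.

**Definition 3.1 (plan).** A *plan* of length $r\in[N]$ is a chain $\mathcal C=C_0\supset C_1\supset\dots\supset C_r$ with $|C_h|=s_h$ for $h\ge1$ and $p\in C_{r-1}\setminus C_r$. Its comparisons are:

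- $(C_{h-1},a,c)$ for $1\le h<r$, $a\in C_h\setminus\{p\}$ and $c\in C_{h-1}\setminus C_h$;
- $(C_{r-1},a,p)$ for $a\in C_r$.

A plan does not require $p$ to survive the early rounds, since an earlier elimination also serves the attacker.

**Lemma 3.2.** The winner of an integral profile differs from $p$ if and only if the profile satisfies all comparisons of some plan.

For each plan, consider the following linear program. Here $u_b$ records whether bucket $b$ is poisoned, $y_i$ records whether ballot $i$ is replaced, and $Z$ is the profile of replacements.
$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_b u_b\quad\text{over } u,y\in[0,1]^n,\ Z\ge0,\\
\text{subject to}\quad&\textstyle y_i\le\sum_{b:\,i\in A_b}u_b\quad\text{for all } i,\\
&\textstyle |Z|=\sum_i y_i,\\
&\textstyle\ell_j\big(X-\sum_i y_i\pi_i+Z\big)\ge\tau_j\quad\text{for all comparisons } j \text{ of the plan.}
\end{aligned}\tag{1}
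$$
Let $L$ be the smallest optimum over all plans, with infeasible programs counting as $+\infty$. Set $\mathrm{Cert}=\lceil L\rceil$.

**Theorem 3.3 (prediction certificate).** $\mathrm{Cert}$ can be computed in time polynomial in $m$ and $n$, and $1\le\mathrm{Cert}\le R$. In particular, the election still predicts $p$ whenever $d_{\rm sym}(D,D')<\mathrm{Cert}$.

**Theorem 3.4 (optimality).** For every fixed schedule, the following hold.

1. For every ensemble and every profile,
$$R\le(1+\ln\kappa)\,\mathrm{Cert}+O\big(\sqrt{\mathrm{Cert}}\big).$$
If $d=1$, then $R\le\mathrm{Cert}+O(\sqrt{\mathrm{Cert}})$.
2. Let $1\le\rho<1+\ln\kappa$ and $K_0\ge0$ be constants. Unless P = NP, no polynomial-time function $\mathrm{Cert}'$ of the ballots and the sets $A_b$ satisfies $\mathrm{Cert}'\le R\le\rho\,\mathrm{Cert}'+K_0$ on all inputs. This holds even for $m=s_1+1$.

| Election | Schedule | Optimal factor |
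|---|---|---|
| Majority vote | $(1)$ | $1+\ln2\approx1.69$ |
| ROE | $(2,1)$ | $1+\ln3\approx2.10$ |
| Shortlist of $s\ge3$ | $(s,1)$ or $(s,2,1)$ | $1+\ln(s+1)$ |
| Instant run-off on the top $s\ge3$ | $(s,s-1,\dots,1)$ | $1+\ln\lfloor(s+1)^2/4\rfloor$ |

The constant $\kappa$ comes from the next lemma, which says that $\kappa-1$ forged ballots can cancel any one honest ballot.

**Lemma 3.5 (cancellation).** For every plan, there is an integral profile $Q$ with $|Q|\le\kappa-1$ and $\ell_j(Q)\ge1$ for all comparisons $j$ of the plan.

To round a solution of (1), we spend $L\ln\kappa$ samples on the buckets it selects, which misses at most a $1/\kappa$ fraction of its targets in expectation. We spend another $L$ samples on uniformly random buckets and use the models gained to cancel the misses. All proofs are in Appendix A.

## 4. Evaluation

Our evaluation is analytical and concerns the schedule $(2,1)$.

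### 4.1 Baseline

Let $\mathrm{Cert}_0=\min\{\mathrm{Cert}^{\rm R1},\mathrm{Cert}^{\rm R2}\}$ be the certificate in the main theorem of Rezaei et al., computed with their 1v1 and 2v1 bounds. We restate its FA version.

Let $\Lambda$ be a sum of margins, and let $\tau$ be the sum of their thresholds. The *poisoning power* of bucket $b$ is $\mathrm{pw}_b=\sum_{i\in A_b}(1-\Lambda(\pi_i))$. Let $T(\Lambda)$ be the least $t\ge0$ for which the $t$ largest powers add up to at least $\tau-\Lambda(X)$. Then $\mathrm{Cert}_0$ is the minimum over plans of the following quantities.

- For $C_1=\{a,a'\}$ not containing $p$, take the largest of $T(\ell_{(\mathcal C,a,p)})$, $T(\ell_{(\mathcal C,a',p)})$ and $T(\ell_{(\mathcal C,a,p)}+\ell_{(\mathcal C,a',p)})$.
- For $C_1=\{p,a\}$, take the larger of $T(\ell_{(\mathcal C,a,c^{\rm sec})})$ and $T(\ell_{(\{p,a\},a,p)})$. Here $c^{\rm sec}$ is the other clean finalist, and the first term is $0$ if $a=c^{\rm sec}$.

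The summed term uses signed vote gaps, as in the proof given by Rezaei et al. Their main text first truncates each gap at zero, which can overstate the 2v1 bound. For example, take 100 disjoint blocks of 100 models, each block fed by its own buckets and casting $10,0,45$ votes for $p,a,a'$ and 45 votes for other classes. Truncation gives 14, although 10 buckets suffice to make both $a$ and $a'$ beat $p$.

### 4.2 Results

**Theorem 4.1 (comparison for ROE).**

1. On every input, $\mathrm{Cert}\ge\mathrm{Cert}_0$.
2. For DPA+ROE, $\mathrm{Cert}=R$.
3. For every even $G\ge6$, some DPA+ROE input has $\mathrm{Cert}_0\le G/2$ and $\mathrm{Cert}\ge G$.
4. For every integer $G\ge2$, some FA+ROE input with three classes has $\mathrm{Cert}_0\le G$ and $\mathrm{Cert}\ge3G-3$.

Since the classifier is unchanged, clean accuracy stays the same and the certified fraction cannot decrease at any budget. The gap in part 3 persists even if the 1v1 and 2v1 bounds are computed exactly.

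## 5. Conclusion

We gave a certificate for multi-round elections that dominates the existing ROE certificate and has the best worst-case factor achievable in polynomial time, unless P = NP.

Three questions remain. First, our separations are worst-case constructions, and we have not measured the gain on trained networks. Second, the hardness result treats the sets $A_b$ as input, so particular designs may admit tighter efficient certificates. Third, the running time is exponential in $s_1$, which matters for long shortlists.

## Appendix A. Proofs

### A.1 Preliminaries

Fix a plan of length $r$. Call a ballot *normal* if the classes outside $C_1$ come last, in index order. There are $s_1!$ normal ballots.

**Lemma A.1.** Let $j$ be a comparison of the plan.

1. Making a ballot normal, while keeping its order on $C_1$, does not decrease $\ell_j$.
2. A ballot whose first choice lies in $C_r$ has $\ell_j\ge0$.

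*Proof.* Comparisons after round 1 depend only on the order on $C_1$. A comparison $(\mathcal C,a,c)$ has $a\in C_1$ and $c\notin C_1$. Its margin is unchanged if the first choice was in $C_1$, and otherwise goes from at most $0$ to at least $0$. For part 2, a class in $C_r$ belongs to every $C_h$ and is never the losing class of a comparison. ∎

#### A.1.1 Proof of Lemma 3.2

If $p$ loses, the sets of survivors up to its elimination form a plan that the profile satisfies.

Conversely, suppose that a plan is satisfied and $p$ wins. We show by induction that the survivors of each round $h<r$ are $C_h$. By the comparisons of round $h$, the set $C_h\setminus\{p\}$ consists of the best $s_h-1$ classes other than $p$. Since $p$ survives, the survivors are $C_h$. In round $r$, there are then $s_r$ classes that beat $p$, a contradiction. ∎

#### A.1.2 Proof of Lemma 3.5

If $r=1$, take one ballot with first choice $a$ for each $a\in C_1$. This uses $s_1\le\kappa-1$ ballots.

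Let $r\ge2$. For $c\in C_1\setminus\{p\}$, let $e(c)$ be the largest $h\le r$ with $c\in C_{h-1}$. For each $g$ with $1\le g<e(c)$, create a *job* for $c$ that occupies the interval of rounds $[g,e(c)]$.

In a round $h<r$, each class in $C_h\setminus\{p\}$ has $h$ active jobs, and each class in $C_{h-1}\setminus C_h$ has $h-1$. The number of active jobs is therefore $s_1-1$ for $h=1$, and for $2\le h<r$ it is
$$h(s_h-1)+(h-1)(s_{h-1}-s_h)=(h-1)(s_{h-1}-1)+s_h-1.$$
Both values are at most $\kappa-1$, and no job starts in round $r$. Assigning jobs greedily in order of starting round thus splits them into at most $\kappa-1$ sequences of pairwise disjoint intervals.

Fix $a^*\in C_r$. For each sequence, form a ballot that lists the classes of its jobs in time order, then $a^*$ if it is not yet listed, and then the other classes. The listed classes are distinct, since all jobs of one class end in the same round. Let $Q$ be the sum of these ballots.

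If a job of $c$ is active in round $h$, its ballot votes for $c$ on $C_{h-1}$, because the classes listed earlier have left the chain. Moreover, a class other than $a^*$ receives votes only from ballots containing one of its jobs. Hence in a round $h<r$, each class in $C_h\setminus\{p\}$ gets at least $h$ votes, and each class in $C_{h-1}\setminus C_h$ gets at most $h-1$. In round $r$, each class in $C_r$ gets at least $r-1\ge1$ votes, and $p$ gets none. ∎

### A.2 Proof of Theorem 3.3

There are at most $Nm^{s_1}$ plans. By Lemma A.1, we may restrict $Z$ to normal ballots, so each program has $2n+s_1!$ variables and polynomially many constraints.

Take a successful attack on $R$ buckets. Let $u$ and $y$ be the indicators of these buckets and of the affected models, and let $Z$ be the new ballots of those models. By Lemma 3.2, this is feasible for some plan, so $\lceil L\rceil\le R$. If $L=0$, then $X$ itself would satisfy a plan, contradicting Lemma 3.2. ∎

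### A.3 Proof of Theorem 3.4, part 1

**Lemma A.2 (rounding).** Fix a plan and $q\in[0,1]^n$, and set
$$M=\sum_bq_b,\qquad \bar U=\sum_i\pi_i\prod_{b:\,i\in A_b}(1-q_b).$$
Suppose that a profile $V$ has $V\ge\bar U$ coordinatewise, $|V|\le n$, and $\ell_j(V)\ge0$ for all comparisons of the plan. Then $R\le M+O(\sqrt{M+1})$.

*Proof.* First, $R\le k$. Indeed, $k$ independent uniform buckets miss each model with probability $(1-1/k)^k<1/2$. Some $k$ buckets therefore affect a strict majority of the models, which can elect any class.

Put $\Delta=K\sqrt{M+1}$, where $K$ is a constant chosen below. If $\Delta>k$ we are done, so assume $\Delta\le k$. Then $\mu=e^{-\Delta/k}$ satisfies $n(1-\mu)\ge d\Delta/2$.

Include each bucket in a set $B$ independently, with probability $q'_b=1-(1-q_b)e^{-\Delta/n}$. Let $U$ be the profile of the unaffected models. Each model uses $d$ buckets, so $\mathbb EU=\mu\bar U$. Also $\mathbb E|B|=\sum_bq'_b\le M+\Delta$.

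Let $\Phi$ be the vector consisting of $|U|$, $d|B|$, and all tallies $v_{C_{h-1},c}(U)$ with $h\le r$. Adding one bucket to $B$ removes at most $d$ ballots from $U$, so it changes $\Phi$ by squared Euclidean norm at most $(N+2)d^2$. The Efron–Stein inequality (Steele, 1986) states, for a function $f$ of our independent choices, that
$$\operatorname{Var}f\le\sum_bq'_b(1-q'_b)\,\mathbb E\big[(f(B\cup\{b\})-f(B\setminus\{b\}))^2\big].$$
Summing over coordinates gives
$$\mathbb E\|\Phi-\mathbb E\Phi\|_2^2\le\sigma^2,\qquad\text{where }\sigma=d\sqrt{(N+2)(M+\Delta)}.$$
Fix an outcome in which every coordinate of $\Phi$ is within $\sigma$ of its mean.

Obtain an integral profile $F$ from $\mu(V-\bar U)$ by making all ballots normal and rounding the multiplicities down. By Lemma A.1,
$$\ell_j(U+F)\ge-2\sigma-s_1!,\qquad |U+F|\le\mu n+\sigma.$$
Let $w=\lceil2\sigma\rceil+s_1!+1$, and take $Q$ from Lemma 3.5. The profile $U+F+wQ$ has all margins of the plan at least $1$. Its mass is at most
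$$n-d\Delta/2+\sigma+w\kappa.$$
Since $M+\Delta\le(K+1)(M+1)$, we have $\sigma+w\kappa=O\big(d\sqrt{K+1}\sqrt{M+1}\big)$, with an implied constant independent of $K$. For a large enough $K$, the mass is thus at most $n$.

Pad the profile to mass $n$ with ballots whose first choice lies in $C_r$. The result contains $U$, so the attacker can produce it by poisoning $B$. By Lemmas A.1 and 3.2, it changes the winner. Finally, $|B|\le M+\Delta+\sigma/d=M+O(\sqrt{M+1})$. ∎

Now let $(u,y,Z)$ attain $L$. Put $Y=\sum_iy_i\pi_i$ and $W=X-Y+Z$. Then $|W|=n$, $\ell_j(W)\ge0$ and $|Y|\le dL$. Choose
$$q_b=1-\kappa^{-u_b}e^{-L/n},\qquad V=e^{-L/k}\Big(W+\frac{Y+|Y|\,Q}{\kappa}\Big).$$
We have $M\le(1+\ln\kappa)L$, and we check the three hypotheses of Lemma A.2.

- By the first constraint of (1) and convexity, the coefficient of model $i$ in $\bar U$ is at most $e^{-L/k}\kappa^{-y_i}\le e^{-L/k}(1-y_i+y_i/\kappa)$. Hence $\bar U\le V$.
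- Since $|Q|\le\kappa-1$, we have $|V|\le e^{-L/k}(n+|Y|)\le ne^{-L/k}(1+L/k)\le n$.
- Since $\ell_j(Y)\ge-|Y|$ and $\ell_j(Q)\ge1$, we have $\ell_j(V)\ge0$.

Lemma A.2 gives the first bound. For $d=1$, apply it instead with $q=u$ and $V=W$. Then $M=L$ and $\bar U\le X-Y\le W$, which gives the second bound. ∎

### A.4 Proof of Theorem 3.4, part 2

We use the following result, stated in the original for the dual hypergraph.

**Theorem A.3 (Feige, Lovász and Tetali, 2004, building on Feige, 1998).** Fix $c_0,\eta>0$. Consider set systems in which all sets have the same size and all elements lie in the same number of sets. Let $t$ be the number of elements divided by the set size. It is NP-hard to distinguish between:

- **Yes:** some $t$ sets cover all elements.
- **No:** for every $g\le c_0t$, any $g$ sets cover at most a fraction $1-(1-1/t)^g+\eta$ of the elements.

Instances with bounded $t$ can be solved by enumeration, so we may assume that $t$ exceeds any given constant.

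#### A.4.1 A plan with expensive cancellation

Let $m=s_0=s_1+1$. If $\kappa=s_1+1$, set $r=1$. Otherwise, choose $\nu$ with $2\le\nu<N$ and $\kappa=(\nu-1)(s_{\nu-1}-1)+s_\nu$, and set $r=\nu+1$.

Use the plan $C_h=[s_h]$ with $p=s_{r-1}$. All its thresholds are zero. Let $\pi^+$ be the ballot $1\succ2\succ\dots\succ m$, and let $\pi^-$ be its reverse.

**Lemma A.4.** There is a sum $\Lambda$ of margins of this plan, with repetitions allowed, such that $\Lambda(\pi)\le1$ for every ballot $\pi$, $\Lambda(\pi^+)=1$ and $\Lambda(\pi^-)=1-\kappa$. If $r>1$, it uses only rounds before $r$.

*Proof.* Write $v_{h,c}=v_{C_{h-1},c}$. If $r=1$, take $\Lambda=\sum_{a\ne p}(v_{1,a}-v_{1,p})$.

Otherwise, let $c_h=s_{h-1}\in C_{h-1}\setminus C_h$. This is the class for which $\pi^-$ votes on $C_{h-1}$. For $1\le h\le\nu$ and $a\in C_h\setminus\{p\}$, put
$$\Lambda_{a,h}=\sum_{g=1}^{h-1}\big(v_{g,c_{g+1}}-v_{g,c_g}\big)+\big(v_{h,a}-v_{h,c_h}\big).$$
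Each bracket is a margin of the plan and equals $-1$ on $\pi^-$. On every ballot, $v_{g,c}\le v_{g+1,c}$ for $c\in C_g$. The sum therefore telescopes to give $\Lambda_{a,h}\le v_{h,a}$. Define
$$\Lambda=\sum_{a\in C_\nu\setminus\{p\}}\Lambda_{a,\nu}+\sum_{a\in C_{\nu-1}\setminus C_\nu}\Lambda_{a,\nu-1}.$$
On every ballot, $\Lambda\le\sum_{a\in C_{\nu-1}}v_{\nu,a}=1$. On $\pi^+$, the only nonzero term is $\Lambda_{1,\nu}=1$. On $\pi^-$, the value is $-\nu(s_\nu-1)-(\nu-1)(s_{\nu-1}-s_\nu)=1-\kappa$. ∎

The next lemma provides a profile near which the attacker has no alternative to this plan.

**Lemma A.5.** There are $\gamma>0$ and a rational profile $\beta$ of mass 1, positive on every ballot, such that:

1. $\ell_j(\beta)=0$ for all comparisons of the plan.
2. If an integral profile $X'$ of mass $n$ has $\|X'/n-\beta\|_1\le\gamma$ and its winner is not $p$, then $\Lambda(X')\ge0$.

*Proof.* We first recall why tallies on different sets can be prescribed independently (Saari, 1989). Given distinct $a,c\in S$, take a ballot that lists the classes outside $S$, then $a$, then $c$, then the rest of $S$. Subtract the same ballot with $a$ and $c$ exchanged. This difference moves one vote from $c$ to $a$ on each set $S'$ with $\{a,c\}\subseteq S'\subseteq S$, and changes no other tally.

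Processing the sets in decreasing order of size, we can therefore realize any rational zero-sum tally vectors, one per set, by a signed combination of ballots of total mass zero. Adding a small positive rational multiple of such a combination to the uniform profile gives a positive $\beta$ with the following tallies.

- On $C_{r-1}$, all classes tie.
- On each of $C_0,\dots,C_{r-2}$, class $p$ is strictly first and the others tie.
- On every other set containing $p$ and at least one more class, $p$ is strictly first. Class $1$, if present, is strictly last.

This gives part 1. Choose $\gamma$ small enough to preserve all the strict inequalities.

Suppose that $p$ loses in $X'$. It can be eliminated only when the remaining set is $C_{r-1}$, and hence only in round $r$. If $r=1$, all other classes beat $p$, so $\Lambda(X')\ge0$. If $r>1$, class $1$ survives to round $r$. The earlier remaining sets must then be $C_0,\dots,C_{r-2}$, since on any other set class $1$ would be last. All comparisons of rounds before $r$ thus hold, and again $\Lambda(X')\ge0$. ∎

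#### A.4.2 The reduction

Fix $\rho'$ with $\rho<\rho'<1+\ln\kappa$. Choose a large integer $K$ and a small $\eta>0$ so that, with $\kappa'=\kappa(1-1/K)$,
$$\beta_K:=\frac{K\beta-\pi^+}{K-1}\ge0,\qquad\frac{2(1+\rho')}K\le\gamma,\qquad1+\ln\kappa'-2\kappa\eta>\rho'.$$
Take an instance of Theorem A.3 with $c_0=\rho'$. Let its sets have size $\delta$, and let each element lie in $f$ sets. Fix a constant positive integer $\lambda$ for which $\lambda\beta_K$ is integral.

Replace each element by $\lambda f$ copies and each set by $\lambda\delta$ copies, and put $d=\lambda f\delta$. There are now $td$ elements and $td$ sets. Each set has $d$ elements, each element lies in $d$ sets, and coverage fractions are unchanged.

The ensemble has two parts.

- The elements are *special* models, all with ballot $\pi^-$. The sets are their buckets.
- There are $(K-1)t$ further blocks. Each has $d$ models with profile $d\beta_K$, and $d$ buckets that feed exactly this block.

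This is a valid ensemble of polynomial size, with $k=Kt$. Its profile is
$$X=n\beta+td(\pi^--\pi^+).$$
We have $\|X/n-\beta\|_1\le2/K\le\gamma$ and $\Lambda(X)=-\kappa td<0$. By Lemma A.5, the clean winner is $p$.

**Yes case.** Poison $t$ buckets that cover the special models, and give these models the ballot $\pi^+$. The resulting profile $n\beta$ satisfies the plan, so $R\le t$.

**No case.** Suppose that a successful attack uses $g$ special buckets and $g'$ other buckets, with $g+g'\le\rho't$. It changes at most $\rho'td$ ballots. The resulting profile $X'$ thus has $\|X'/n-\beta\|_1\le2(1+\rho')/K\le\gamma$, and so $\Lambda(X')\ge0$.

Rewriting a special ballot raises $\Lambda$ by at most $\kappa$. Rewriting a block raises it by at most $d(1-\Lambda(\beta_K))=dK/(K-1)$. For large $t$, the fraction of unaffected special models is at least $(1-1/t)^g-\eta\ge e^{-g/t}-2\eta$. Hence
$$0\le\Lambda(X')\le-\kappa td\,\big(e^{-g/t}-2\eta\big)+g'd\,\frac K{K-1}.$$
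Since $\xi+\kappa'e^{-\xi}\ge1+\ln\kappa'$ for every real $\xi$, we obtain
$$\frac{g+g'}t\ge\frac gt+\kappa'e^{-g/t}-2\kappa\eta\ge1+\ln\kappa'-2\kappa\eta>\rho'.$$
This is a contradiction, so $R>\rho't$.

A function $\mathrm{Cert}'$ as in the theorem is at most $t$ in the Yes case. In the No case it exceeds $(\rho't-K_0)/\rho$, which is greater than $t$ for large $t$. It would therefore decide an NP-hard problem. ∎

### A.5 Proof of Theorem 4.1

Let $(u,y,Z)$ attain $L$ for some plan, and put $t=\lceil L\rceil$. Write $n_c=v_{\mathcal C,c}(X)$.

**Part 1.** Each function $\Lambda$ listed for this plan in Section 4.1 is a sum of its margins and is at most $1$ on every ballot. Adding the corresponding constraints of (1) gives
$$\tau-\Lambda(X)\le\sum_iy_i\big(1-\Lambda(\pi_i)\big)\le\sum_bu_b\,\mathrm{pw}_b.\tag{2}$$
The powers are nonnegative, $0\le u_b\le1$ and $\sum_bu_b\le t$. The right side is therefore at most the sum of the $t$ largest powers, so $T(\Lambda)\le t$ and $\mathrm{Cert}_0\le t$. The DPA version of $\mathrm{Cert}_0$ is a lower bound on $R$, so for it the claim follows from part 2.

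**Part 2.** Here $\sum_iy_i\le t\le n$. We construct an attack on at most $t$ models.

Suppose first that $C_1=\{a,a'\}$ does not contain $p$. For $c\in C_1$, let $g_c=n_p-n_c+\mathbf 1[c>p]$. The first inequality in (2) gives $g_a,g_{a'}\le2t$ and $g_a+g_{a'}\le3t$. Consequently,
$$\max(g_a-t,0)+\max(g_{a'}-t,0)\le t.$$
If $t\le n_p$, take $t$ voters of $p$ and divide them between $a$ and $a'$, giving each $c\in C_1$ at least $\max(g_c-t,0)$ votes. Both classes then beat $p$.

If $t>n_p$, note that $n_p\ge1$, since a finalist with no first-round votes would face a unanimous opponent. So $t\ge2$. Take $t$ models that include all voters of $p$, and give at least one vote to each of $a,a'$ and none to $p$.

Now suppose that $C_1=\{p,a\}$. A ballot with first choice $a$ has margin $1$ in every comparison of the plan. We may thus assume that $Z$ consists of such ballots, and that $y_i=0$ for models already voting for $a$. Raising the other coordinates preserves the comparisons, so we may also assume $\sum_iy_i=t':=\min(t,n-n_a)$.

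The first-round comparisons now read
$$\sum_{i\text{ votes for }c}y_i\ge n_c-n_a-t'+\mathbf 1[a>c]\qquad(c\notin\{p,a\}).$$
Together with $\sum_iy_i=t'$ and the coordinate bounds, these are integer bounds on sums over a laminar family. Such a system is totally unimodular, so its polytope has integral vertices. The second-round margin is linear in $y$ and is therefore maximized at a $0/1$ point. That point satisfies the whole plan and changes at most $t$ ballots.

**Part 3.** Use class $1$, rival classes $2,\dots,G+1$, and $p=G+2$. Class $p$ has $4G$ voters. Each rival has $G$ voters, who rank class $1$ second and $p$ third. The finalists are $p$ and class $2$, and $p$ wins.

Class $1$ already beats $p$ head to head, and moving $G/2$ votes makes it beat class $2$ in round 1. Hence $\mathrm{Cert}_0\le G/2$, for any valid choice of 1v1 bounds.

Now change fewer than $G$ ballots. Class $p$ remains first in round 1 and still beats every rival head to head. Some rival keeps all its $G$ votes, while class $1$ gets fewer than $G$, so class $1$ is not a finalist. Thus $p$ wins, and $\mathrm{Cert}=R\ge G$ by part 2.

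**Part 4.** Let $m=3$ and $p=3$. Take $k$ large and $d=6(k-1)$. Divide the models into $k$ blocks of size $d$, each fed by $d$ buckets of its own.

The first block votes entirely for $p$. Every other block contains $\alpha=2k+6(G-1)$ voters of $p$, so $n_p=n/3+Gd$. The remaining models split equally between classes $1$ and $2$ and rank $p$ second. The winner is $p$, and it leads each other class by $3Gd/2$ first-round votes.

The buckets of the first block have power $2d$ for each single first-round comparison against $p$, and power $3d$ for the sum of the two. Any $G$ of them cover the respective gaps $3Gd/2$ and $3Gd$. Hence $\mathrm{Cert}_0\le G$.

It remains to bound the value $L'$ of any feasible solution of (1). For a plan of length 2, the solution must erase a head-to-head lead of at least $n/3$. This requires $2dL'\ge n/3$, so $L'\ge k/6$.

For the plan of length 1, apply the first inequality in (2) to the sum of its two margins. It shows that the $y_i$ of the voters of $p$ add up to at least $Gd$. The first block contributes at most $d$, and the other blocks contribute at most $\alpha L'$. Therefore $L'\ge(G-1)d/\alpha$, which tends to $3G-3$ as $k\to\infty$.

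For large $k$, both cases give $L'>3G-4$, and so $\mathrm{Cert}\ge3G-3$. ∎
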